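# Rates of approximation of parity by perceptron networks with bounded output weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parity of $d$ boolean variables is computed by $d+1$ perceptrons whose output weights have absolute sum $2d+1$. With exponentially many perceptrons this sum drops to order $\sqrt d$. We ask whether a network can be small in both respects. For integer input weights of polynomial size the answer is no: with polynomially many hidden units the sum is $\Omega(d/\ln^5 d)$, and a sum of order $\sqrt d$ requires $\exp(d^{1/4-o(1)})$ units. For bounded integer input weights we determine the trade-off. Reaching the sum $d^{\beta}$, $1/2<\beta<1$, takes $\exp(d^{1-\beta+o(1)})$ units. Until exact representation becomes possible, the least error with $n$ units and sum $B\ge34\sqrt d$ is $\exp(-B^2\ln^2 n/d)$, up to powers of $\ln d$ in the exponent.

## 1 Introduction

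Two quantities measure the complexity of a one-hidden-layer network: the number $n$ of hidden units, and the sum $B$ of the absolute values of the output weights, which we call the *cost*. By the theorem of Jones [7] and Barron [2], a function of cost $B$ can be approximated within $B/\sqrt n$ by $n$ units at no greater cost. Hlaváčková and Kůrková [5] applied this on $\{0,1\}^d$. They expanded a function into parities and wrote each parity as a staircase of $d+1$ Heaviside perceptrons of cost $2d+1$. The least cost of a function was studied further by Kůrková, Savický and Hlaváčková [8].

The constant $2d+1$ is not optimal. Averaging over all sign changes of the inputs gives cost of order $\sqrt d$, with exponentially many units. Ardeshir, Hsu and Sanford [1] found this effect for ReLU networks, where they obtained an exact representation of exponential size and approximate ones of polynomial size. So parity has a small network, a cheap network, and small cheap approximations. *Does it have a network that is small, cheap and exact?*

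The known lower bounds for parity, from Paturi and Saks [10] and Siu, Roychowdhury and Kailath [11] to the recent work of Li, Reichman, Williams and Wu [9], do not address this question. They also apply to the staircase, so they cannot force more than $d+1$ units. We know of no earlier superpolynomial bound under a constraint on the order of the cost.

We show that a network with integer input weights of absolute value at most $K$ that computes parity satisfies
$$B\ \ge\ \frac{c\,d}{\ln^2 d\,\ln(2K)\,\ln^2(Kdn)} .$$
Hence the staircase of [5] is optimal, up to logarithmic factors, among all networks with quasipolynomial size and quasipolynomial input weights. One factor $\ln(Kdn)$ can be replaced by $K^2$, and for small $K$ a construction matches the resulting bound. All the estimates extend to error $\varepsilon$, with $d$ in the numerator replaced by $\min\{d,\sqrt{d\ln(1/\varepsilon)}\}$.

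## 2 The least sum of output weights

For functions on $\{0,1\}^d$ put $\langle f,g\rangle=2^{-d}\sum_x f(x)\overline{g(x)}$, with norm $\|\cdot\|$. Unlike [5], we normalize the sum, so that a perceptron has norm at most 1. Let $\chi(x)=(-1)^{x_1+\dots+x_d}$ and $y_j=2x_j-1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\sigma:\mathbb R\to[0,1]$ be any nondecreasing function, for instance the logistic function or the Heaviside function $\vartheta$. A *network* with $n$ perceptrons is a function
$$g(x)=\sum_{i=1}^n w_i\,\sigma(\lambda_i\,v_i\cdot x+b_i),\qquad \lambda_i>0,\quad v_i\in\mathbb R^d .$$
Its *cost* is $\sum_i|w_i|$. It has *height at most $K$* if all $v_i$ belong to $\{-K,\dots,K\}^d$. The gains $\lambda_i$, the biases and the output weights are arbitrary reals. For $0\le\varepsilon\le1/2$ put
$$L=\ln(1/\varepsilon),\qquad D=\min\{d,\sqrt{dL}\},$$
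so that $D=d$ for exact representation.

The following fact is essentially known. It combines the influence bound of [4] with the averaging used in [1]. Put $B_d=2d/\mathbb E|y_1+\dots+y_d|$. Then $B_d\ge2\sqrt d$ and $B_d\sim\sqrt{2\pi d}$.

**Proposition 2.1** *Every network with $\|\chi-g\|\le\varepsilon\le 1/2$ has cost at least $(1-\varepsilon)B_d\ge\sqrt d$. Some Heaviside network of height 1 and cost $B_d$ computes $\chi$.*

**Proof:** Let $h$ be a perceptron whose input weights have signs $s\in\{\pm1\}^d$. Pairing the endpoints of the edges in direction $j$ gives $|\langle h,\chi\rangle|\le\mathbb E[h\,s_jy_j]$. Averaging over $j$ gives
$$|\langle h,\chi\rangle|\le d^{-1}\mathbb E\max(s\cdot y,0)=1/B_d.$$
Since $\langle g,\chi\rangle\ge1-\varepsilon$, the first claim follows.

For $h_s=\vartheta(s\cdot y)$ both inequalities are equalities, because all edges on which $h_s$ changes join the same two levels of $s\cdot y$. The average of $s_1\cdots s_d\,h_s$ over $s$ retains only the top Fourier coefficient, so it equals $\pm\chi/B_d$. □

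## 3 Networks built from Chebyshev polynomials

If the function being averaged is a polynomial of low degree in $s$, then few sign vectors are needed.

**Theorem 3.1** *Let $B\ge34\sqrt d$, let $m$ be an odd positive integer, and put $Y=mB/17$. There is a Heaviside network $g$ of height 1 and cost at most $B$, with at most $(d+1)^{2m-1}$ perceptrons, such that $\|\chi-g\|\le15e^{-Y^2/(8d)}$. If $Y\ge d$, then $g=\chi$.*

**Proof:** Put $h=B/17\ge2\sqrt d$ and $\phi(t)=\big(h\,T_m(t/Y)/t\big)^2$, where $T_m$ is the Chebyshev polynomial. Then $\phi$ is a nonnegative polynomial of degree $2m-2$. From $|T_m(\sin u)|=|\sin mu|$ we get
$$\phi(t)\le\min(1,h^2/t^2)\quad(|t|\le Y),\qquad \phi(t)\ge4/\pi^2\quad(|t|\le h).$$
Let $X$ be a sum of $d$ independent random signs. By Chebyshev's inequality, $\kappa=\mathbb E\phi(X)\ge0.3$.

By Carathéodory's theorem, some probability distribution $\nu$ on at most $(d+1)^{2m-2}$ sign vectors has the same moments up to degree $2m-2$ as the uniform distribution. Thus $\mathbb E_{s\sim\nu}\phi(s\cdot y)=\kappa$ for every $y\in\{\pm1\}^d$. Define
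$$g(x)=\kappa^{-1}\,\mathbb E_{s\sim\nu}\big[\chi(x)\,\phi(s\cdot y)\,\mathbf 1_{|s\cdot y|\le Y}\big].$$
If $Y\ge d$, then $g=\chi$.

For fixed $s$, the bracket is a function of $s\cdot y$, which takes $d+1$ values with spacing 2. It is therefore a staircase of $d+1$ Heaviside perceptrons, whose cost is at most twice the sum of its absolute values on these levels. That sum is at most $1+\frac12\int\min(1,h^2/t^2)\,dt=1+2h$. So $g$ has cost at most $5h/\kappa\le B$.

For $|t|>Y$ we have $\phi(t)^2\le(2|t|/Y)^{4m}\le e^{3|t|/h}$. The triangle and Cauchy–Schwarz inequalities give
$$\kappa^2\|\chi-g\|^2\le\big(\mathbb Ee^{6|X|/h}\big)^{1/2}\Pr(|X|>Y)^{1/2}\le2e^{9/4}e^{-Y^2/(4d)},$$
which implies the claim. □

Taking the least odd $m$ with $Y\ge7D$, we obtain the following.

**Corollary 3.2** *For $B\ge34\sqrt d$ and $0\le\varepsilon\le1/2$, parity is approximated within $\varepsilon$ by a Heaviside network of height 1 and cost at most $B$ with at most $(d+1)^{3+238D/B}$ perceptrons.*

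## 4 Fourier representation and localization

From now on $d\ge3$. We first turn a network for parity into an approximate linear relation among product tensors. If the network is cheap, little of its weight lies near the tensor that represents parity. We then prepare a cutoff that isolates this part of the relation.

For an index set $J$ and $\theta\in\mathbb R^J$ put
$$\psi_\theta=\bigotimes_{j\in J}(\cos\theta_j,\sin\theta_j).$$
Tensors are real and carry the Euclidean inner product. We write $\operatorname{dist}(\theta_j,\theta_j')$ for the distance in $\mathbb R/\pi\mathbb Z$, and $\operatorname{dist}(\theta,\theta')$ for the sum of these distances. Lists of points may contain repetitions.

Expanding a threshold function into characters is standard; see [12, Lemma 25] for a recent use. We also need to know where the coefficients lie.

**Proposition 4.1** *Let $g$ have $n$ perceptrons, height at most $K$ and cost $B$, and let $\|\chi-g\|\le\varepsilon$. There is a list of $4Kdn$ points $\theta\in(-\frac\pi2,\frac\pi2]^d$, with real coefficients $|c_\theta|\le B$, such that $\|\psi_0-\sum c_\theta\psi_\theta\|\le\varepsilon$. For $1/d\le\rho\le\pi/4$ and every $j$:*

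*(a) $\sum_{\theta:\,|\theta_j|<\rho}|c_\theta|\le6B\rho\ln(2K)$;*

*(b) if $|\theta_j|<\rho$, then every coordinate $i$ satisfies $|\theta_i|<K\rho$ or $|\theta_i|>\frac{\pi}{2K}-K\rho$.*

**Proof:** Put $M=4Kd$. A perceptron equals $\phi(v\cdot x)$, where $\phi$ is nondecreasing on the integers of $(-M/2,M/2]$. As a function on $\mathbb Z/M\mathbb Z$, it has total variation at most 2. Summation by parts gives
$$\phi(v\cdot x)=\sum_{-M/2<l\le M/2}\hat\phi(l)\,e^{it_lv\cdot x},\qquad t_l=\frac{2\pi l}{M},$$
with $|\hat\phi(0)|\le1$ and $|\hat\phi(l)|\le1/(2|l|)$ otherwise.

Define $\theta$ by $2\theta_j\equiv t_lv_j-\pi\pmod{2\pi}$. Then $\chi(x)e^{it_lv\cdot x}$ is a unimodular constant times $\prod_j(\cos\theta_j+iy_j\sin\theta_j)$. In the orthonormal basis $\{\prod_{j\in A}iy_j\}_A$, this product has coordinate vector $\psi_\theta$. Taking real parts of the coordinates of $1-\chi g$ gives the relation.

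The inequality $|\theta_j|<\rho$ means that $|t_lv_j-\pi r|<2\rho$ for an odd integer $r$. This forces $1\le|r|\le q$, where $q=|v_j|$. For given $r$ there are at most $2\rho M/(\pi q)+1\le\rho M/q$ such values of $l$, and each has $|l|\ge M|r|/(4q)$. Their coefficients therefore have absolute sum at most $2\rho/|r|$. Summing over $r$ and over the perceptrons proves (a).

In the same situation, $t_l$ is within less than $2\rho$ of $\pi r/v_j$. Hence every $\theta_i$ is within less than $K\rho$ of a multiple of $\pi/(2q)$, which proves (b). □

The next proposition gives a bounded cutoff that is, near each point, exponentially close to a linear function of $\psi_\theta$.

**Proposition 4.2** *Let $1\le|J|\le d$ and $N\ge15$, and let $\Theta$ be a list of at most $N$ points of $(-\frac\pi2,\frac\pi2]^J$ containing 0. Let $k$ be a positive integer and $0<\beta\le1/100$. There is $f:\Theta\to[-2,2]$ with $f(0)=1$ such that:*

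*(a) $|f(\theta)|\le N^{-3}$ whenever $\|\theta\|_1\ge200k\ln N/\beta$;*

*(b) for every $\theta'\in\Theta$ there is a tensor $P_{\theta'}$ with $\|P_{\theta'}\|\le8d^k$ and*
$$|f(\theta)-\langle P_{\theta'},\psi_\theta\rangle|\le24N\,e^{-k+\beta\operatorname{dist}(\theta,\theta')}\qquad(\theta\in\Theta).$$

**Proof:** *Step 1: measures.* For a scalar $\theta$, let $\nu_\theta$ be the image of the signed measure $(\cos\theta+\frac12\cos\varphi)\frac{d\varphi}{2\pi}$ on $[0,2\pi]$ under $u=4e^{i\varphi}\sin\theta$. Then
$$\int d\nu_\theta=\cos\theta,\qquad\int u\,d\nu_\theta=\sin\theta,\qquad\int u^j\,d\nu_\theta=0\quad(j\ge2).\tag{1}$$
Its total variation is at most $\max(\cos\theta,\frac12)\le e^{-\theta^2/4}$.

Put $\tau(\theta)=\sin\theta\cos\theta$, so that $|u-\tau(\theta)|\le5|\theta|$. Under the normalized measure $|\nu_\theta|$, the mean of $u-\tau(\theta)$ has modulus at most $5\theta^2$. Indeed, it equals $\tan\theta\sin^2\theta$ for $|\theta|\le\pi/3$, and otherwise $|\theta|>1$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get
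$$\int e^{\operatorname{Re}\,z(u-\tau(\theta))}\,d|\nu_\theta|\le1\qquad(z\in\mathbb C,\ |z|\le1/50).$$

For a vector $\theta$, let $\nu_\theta$ be the product measure and apply $\tau$ coordinatewise. Let $S$ be the $\pm1$ matrix whose rows are the sign vectors of the points of $\Theta$, with either sign at a zero. Put $\xi=\|S(u-\tau(\theta))\|_\infty$. Applying the last inequality to each row, with the four multipliers $\pm\frac1{50},\pm\frac i{50}$, gives
$$\int e^{\xi/100}\,d|\nu_\theta|\le4N.\tag{2}$$

*Step 2: the cutoff.* Put $l=\lceil3\ln N\rceil$, $w=2k/\beta$ and $R=6lw$. For complex vectors $z$ indexed by the rows $s$ of $S$, define
$$\Phi(z)=\Big(1+\sum_s(z_s/R)^{2l}\Big)^{-1}\quad\text{if }\|\operatorname{Im}z\|_\infty\le w,$$
and $\Phi(z)=0$ otherwise. The terms with $|z_s|\le R/2$ have total modulus at most $N4^{-l}\le1/2$. Inside the tube $\|\operatorname{Im}z\|_\infty\le w$, every other term has argument in $[-\pi/3,\pi/3]$. Therefore $\Phi$ is holomorphic in the tube, $|\Phi|\le2$ everywhere, and $|\Phi(z)|\le2N^{-4}$ if $\|z\|_\infty\ge2R$. Set
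$$f(\theta)=\int\Phi(Su)\,d\nu_\theta(u).$$
This is real by conjugation symmetry. Also $f(0)=1$ and $|f(\theta)|\le2e^{-\|\theta\|_2^2/4}$.

In (a) we have $\|\theta\|_1\ge4R$ and $R\ge3600\ln N$. If $\|\theta\|_2^2\ge R$, the last bound suffices. Otherwise the sign vector $s$ of $\theta$ satisfies $s\cdot\tau(\theta)\ge\|\theta\|_1-\|\theta\|_2^2\ge3R$. Splitting the integral at $\xi=R$ and using (2) gives $|f(\theta)|\le2N^{-4}+8Ne^{-R/100}\le N^{-3}$.

*Step 3: local approximation.* Let $T$ consist of the terms of degree less than $k$ in the Taylor series of $\Phi$ at the real point $z'=S\tau(\theta')$. Put $q=\|z-z'\|_\infty/w$. By Cauchy's estimate on a complex line, the homogeneous term of degree $j$ has modulus at most $2q^j$. For $q\le1/2$ we sum the tail, and for $q>1/2$ we bound $\Phi$ and $T$ separately. In both cases
$$|\Phi(z)-T(z)|\le6(2q)^k\le6e^{-k+\beta\|z-z'\|_\infty}.\tag{3}$$

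Let $P_{\theta'}$ be the tensor of coefficients of the square-free monomials of $T(Su)$. By (1), $\int T(Su)\,d\nu_\theta=\langle P_{\theta'},\psi_\theta\rangle$. Since $\tau$ is $\pi$-periodic and 1-Lipschitz, $\|Su-z'\|_\infty\le\xi+\operatorname{dist}(\theta,\theta')$. Now (2) and (3) give the inequality in (b).

On the torus $|u_j|=1$ we have $2q\le d$, so $|T(Su)|\le8d^k$ by (3). Parseval's identity gives $\|P_{\theta'}\|\le8d^k$. □

We will combine these local approximations using a small fractional power. Put $p=1/\ln d$. Let $\mu$ be the multiple of Lebesgue measure on $\mathbb R/\pi\mathbb Z$ with $\int|\cos\alpha|^p\,d\mu=1$. Its density lies in $[1/\pi,1/2]$, and we also write $\mu$ for its products. For a tensor $F$, put $F(\alpha)=\langle F,\psi_\alpha\rangle$. For $0<Z\le1$, let $U_Z$ act as $\operatorname{diag}(1,Z)$ on each tensor factor.

Part (b) below is a Hellinger estimate for a density with a cusp, of the kind familiar from non-regular estimation [6].

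**Proposition 4.3** *There is $c_1\in(0,1/50]$ such that, for every tensor $F$ with at most $d$ factors and all scalars $\theta,\theta'$:*

*(a) $|F(0)|^p\le\int|F(\alpha)|^p\,d\mu$;*

*(b) $\int|\cos(\alpha-\theta)\cos(\alpha-\theta')|^{p/2}\,d\mu\le1-c_1p^2\big(\operatorname{dist}(\theta,\theta')-1/d\big)$;*

*(c) $\int|(U_ZF)(\alpha)|^p\,d\mu\le e^{6pZ^2d}\,\|F\|^p$.*

**Proof:** (a) In one variable, $F(\alpha)=A\cos(\alpha-\alpha_0)$ and the integral equals $|A|^p$. Apply this to each variable in turn.

(b) Put $\Delta=\operatorname{dist}(\theta,\theta')$. One minus the integral equals
$$\tfrac12\int\big(|\sin\alpha|^{p/2}-|\sin(\Delta-\alpha)|^{p/2}\big)^2d\mu .$$
On $[\Delta/8,\Delta/4]$ we have $\sin\alpha\ge\Delta/13$ and $\sin(\Delta-\alpha)\ge e^{1/2}\sin\alpha$. So this expression is at least $cp^2\Delta^{1+p}$. If $\Delta\ge1/d$, then $\Delta^p\ge1/e$. If $\Delta<1/d$, the claim is trivial.

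(c) By induction on the number of factors, it suffices to prove
$$\int\|F_0\cos\alpha+ZF_1\sin\alpha\|^p\,d\mu\le e^{6pZ^2}\qquad\text{when }\|F_0\|^2+\|F_1\|^2=1.$$
By the symmetry $\alpha\mapsto-\alpha$ and concavity, the left side is at most $\int(\|F_0\|^2\cos^2\alpha+Z^2\|F_1\|^2)^{p/2}d\mu$.

Let $H(\eta)=\int(\cos^2\alpha+\eta^2)^{p/2}d\mu$. The identity $\int_0^\pi\frac{d\alpha}{\cos^2\alpha+\eta^2}=\frac{\pi}{\eta\sqrt{1+\eta^2}}$ gives $H'\le2p$, so $H(\eta)\le e^{2p\eta}$. If $\eta=\|F_1\|/\|F_0\|\le1$, our bound is
$$(1+\eta^2)^{-p/2}H(Z\eta)\le e^{p(2Z\eta-\eta^2/4)}\le e^{4pZ^2}.$$
Otherwise it is at most $2^{-p/2}H(\sqrt2Z)\le e^{6pZ^2}$. □

## 5 Rates of approximation of parity by networks with bounded output weights

**Theorem 5.1** *Let $d\ge3$ and $0\le\varepsilon\le1/2$. If a network with $n$ perceptrons, height at most $K$ and cost $B$ approximates parity within $\varepsilon$, then*
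$$B\ \ge\ \frac{c\,D}{\ln^2d\,\ln(2K)\,\ln^2(Kdn)}.$$

**Proof:** We may assume $B\le d$. Add to the list of Proposition 4.1 an extra entry $0$ with coefficient $-1$. This gives a list $\Theta$ of at most $N=5Kdn$ points with $|c_\theta|\le d$, such that $E=\sum_\Theta c_\theta\psi_\theta$ has norm at most $\varepsilon$. Put
$$Z=\frac D{4d},\qquad\beta=\frac{c_1pZ}2,\qquad k=\Big\lceil\frac{7\ln N}p\Big\rceil.$$
If $L<4k\ln d$, then $D\le6\sqrt d\,\ln d\,\ln N$, and Proposition 2.1 proves the theorem. So assume $L\ge4k\ln d$.

*Splitting the variables.* For a partition $\{1,\dots,d\}=I\cup J$, put
$$W=\sum_{\theta,\theta'\in\Theta}\ \prod_{j\in I}\big(1-c_1p^2(Z\Delta_j-1/d)\big)\prod_{j\in J}e^{p\beta\Delta_j},\qquad\Delta_j=\operatorname{dist}(\theta_j,\theta'_j).$$
Since $e^{p\beta\Delta_j}\le1+2p\beta\Delta_j$, the two possible factors for $j$ have average at most $1+1/(2d)$. So $\mathbb EW\le2N^2$ for a uniformly random partition. Fix a partition with $|J|\ge d/2$ and $W\le4N^2$.

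Let $\Psi_\theta=U_Z\psi_{\theta_I}$. Each of its factors has the form
$$(\cos\theta_j,Z\sin\theta_j)=r_j(\cos\tilde\theta_j,\sin\tilde\theta_j),\qquad0<r_j\le1.\tag{4}$$
The map $\theta_j\mapsto\tilde\theta_j$ is a diffeomorphism of $\mathbb R/\pi\mathbb Z$ with derivative $Z/r_j^2\ge Z$. Hence Proposition 4.3(b) gives
$$\sum_{\theta,\theta'}e^{p\beta\operatorname{dist}(\theta_J,\theta'_J)}\int|\Psi_\theta(\alpha)\Psi_{\theta'}(\alpha)|^{p/2}\,d\mu\le W\le4N^2.\tag{5}$$

*Cutting off the relation.* Apply Proposition 4.2 to the points $\theta_J$, and put
$$F=\sum_{\theta\in\Theta} c_\theta f(\theta_J)\Psi_\theta.$$
For $\theta'\in\Theta$, let $E_{\theta'}$ be the contraction of $E$ with $P_{\theta'_J}$ over the factors in $J$. Then $\|E_{\theta'}\|\le8d^k\varepsilon$, and
$$F=U_ZE_{\theta'}+\sum_\theta c_\theta\big(f(\theta_J)-\langle P_{\theta'_J},\psi_{\theta_J}\rangle\big)\Psi_\theta .$$
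At a given $\alpha$, use this identity with a point $\theta'$ that maximizes $|\Psi_{\theta'}(\alpha)|$. Then $|\Psi_\theta(\alpha)|\le|\Psi_\theta(\alpha)\Psi_{\theta'}(\alpha)|^{1/2}$ for all $\theta$. Since $t\mapsto t^p$ is subadditive,
$$|F(\alpha)|^p\le\sum_{\theta'}|(U_ZE_{\theta'})(\alpha)|^p+(24Nde^{-k})^p\sum_{\theta,\theta'}e^{p\beta\operatorname{dist}(\theta_J,\theta'_J)}|\Psi_\theta(\alpha)\Psi_{\theta'}(\alpha)|^{p/2}.$$
Integrate, using Proposition 4.3(a) and (c), inequality (5), and $6Z^2d\le L/2$:
$$|F(0)|^p\le N(8d^k\sqrt\varepsilon)^p+4N^2(24Nde^{-k})^p\le8Ne^{-k}+96N^{-3}\le\tfrac12.$$
In particular $|F(0)|\le1/2$.

*Counting the weight.* The extra entry contributes $-1$ to $F(0)$. So the original entries satisfy $\sum|c_\theta f(\theta_J)|\ge1/2$. Put $r=200k\ln N/\beta$. The entries with $\|\theta_J\|_1\ge r$ contribute at most $dN^{-2}\le1/4$ to this sum. As $|f|\le2$, the remaining ones have $\sum|c_\theta|\ge1/8$.

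Each remaining entry has $|\theta_j|<\rho=4r/d$ for at least half of the indices $j\in J$. If $\rho\le\pi/4$, averaging Proposition 4.1(a) over $J$ gives
$$1/8\le12B\rho\ln(2K).$$
If $\rho>\pi/4$, the same inequality holds because $B\ge1$. Finally, $\rho\le C\ln^2d\,\ln^2N/D$. □

For small height a direct argument saves one factor $\ln(Kdn)$. It uses a random product that equals 1 at one point and is very likely negligible at any given distant point, in the spirit of the probabilistic polynomials of [3].

**Theorem 5.2** *Under the assumptions of Theorem 5.1,*
$$B\ \ge\ \frac{c\,D}{K^2\ln^2d\,\ln(2K)\,\ln(Kdn)}.$$

**Proof:** Assume $B\le d$, and keep $N$ and $E$ from the previous proof. For a large constant $C_0$, put
$$Z=\frac{pD}{6Kd},\qquad\rho=\frac{C_0K\ln N}{pZd},\qquad\delta=2ZK\rho.$$
It suffices to prove $B\ge c/(\rho\ln(2K))$. If $\rho>pZ/K$, then $\rho^2>1/d$ and Proposition 2.1 applies. So assume $\rho\le pZ/K$. Then
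$$1/d\le\rho\le1/(6K^2),\qquad 1/d\le\delta\le2pZ^2\le1/18,\qquad pL\ge C_0.$$

Choose $\alpha_1,\dots,\alpha_d$ independently from $|\cos\alpha|^p\,d\mu$ conditioned on $|\alpha|\le\pi/2-\delta$. This event has probability $q\ge1-\delta$. Put $a_j=Z\tan\alpha_j$ and $\Lambda(F)=(U_ZF)(\alpha)/\prod_j\cos\alpha_j$, so that
$$\Lambda(\psi_\theta)=\prod_j(\cos\theta_j+a_j\sin\theta_j),\qquad\Lambda(\psi_0)=1.$$
Call an original entry *near* if $|\theta_j|<\rho$ for at least $d/2$ indices, and *far* otherwise.

*Far entries.* Let $G(t)=\int_{-\delta}^\delta(|\sin(\alpha+t)|^p-|\sin\alpha|^p)\,d\mu$. This function is even. Its derivative is a positive multiple of $|\sin(\delta+t)|^p-|\sin(\delta-t)|^p$. Hence $G$ is nondecreasing on $[0,\pi/2]$, and $G(t)\ge cpt^2/\delta$ for $0\le t\le\delta$, since $\delta^p\ge1/e$. In the notation of (4),
$$\mathbb E|\cos\theta_j+a_j\sin\theta_j|^p=r_j^p\,\frac{q-G(\tilde\theta_j)}q\le1-G(\tilde\theta_j).$$
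If $|\theta_j|\ge\rho$, then $G(\tilde\theta_j)\ge G(Z\rho)\ge6\ln N/d$ for large $C_0$. So a far entry has $\mathbb E|\Lambda(\psi_\theta)|^p\le N^{-3}$.

By Proposition 4.3(c), $\mathbb E|\Lambda(E)|^p\le q^{-d}e^{6pZ^2d}\varepsilon^p\le e^{10pZ^2d}\varepsilon^p\le\varepsilon^{p/2}$. Consequently
$$\mathbb E\Big(|\Lambda(E)|+\sum_{\rm far}|c_\theta\Lambda(\psi_\theta)|\Big)^p\le\varepsilon^{p/2}+eN^{-2}\le\tfrac18.$$
By Markov's inequality and the definition of $E$, with probability at least $3/4$ we have $\sum_{\rm near}|c_\theta\Lambda(\psi_\theta)|\ge1/2$.

*Near entries.* By Proposition 4.1(b), each coordinate of a near entry satisfies $|\theta_j|<K\rho$ or $|\theta_j|\ge1/K$. In the first case $|a_j\tan\theta_j|\le2ZK\rho/\delta=1$. The factor $\cos\theta_j+a_j\sin\theta_j$ is then nonnegative, and its mean is $\cos\theta_j$. In the second case
$$\mathbb E|a_j|\le Z/(pq)\le1/(3K)\le\tan(|\theta_j|/2),$$
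so the factor again has absolute mean at most 1.

Thus $\mathbb E|\Lambda(\psi_\theta)|\le1$ for near entries, and Proposition 4.1(a) gives
$$3/8\le\sum_{\rm near}|c_\theta|\le12B\rho\ln(2K).\qquad\square$$

In terms of network size, the two theorems and Corollary 3.2 give the following answer to our question.

**Corollary 5.3** *Consider Heaviside networks of height at most $K$ that compute parity exactly.*

*(a) If $K$ and the number of perceptrons are polynomial in $d$, the cost is $\Omega(d/\ln^5d)$.*

*(b) Fix $1/2\le\beta<1$, and let $n$ be the least number of perceptrons at cost at most $34d^\beta$. If $\ln(2K)=d^{o(1)}$, then*
$$\exp\big(d^{(1-\beta)/2-o(1)}\big)\le n\le\exp\big(d^{1-\beta+o(1)}\big).$$

*(c) If moreover $K=d^{o(1)}$, then $n=\exp(d^{1-\beta+o(1)})$.*

For bounded height we also obtain the rate of approximation.

**Corollary 5.4** *Fix $K$, and let $B\ge34\sqrt d$ and $n>d$. Let $\varepsilon_n$ be the least error in approximating parity by Heaviside networks with $n$ perceptrons, height at most $K$ and cost at most $B$. There are $c_K,C_K>0$ such that, whenever $B\ln n\le c_Kd/\ln^2d$,*
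$$\exp\Big(-C_K\frac{B^2\ln^2n}{d}\ln^4d\Big)\le\varepsilon_n\le15\exp\Big(-c\,\frac{B^2\ln^2n}{d\ln^2d}\Big).$$
*If $B\ln n\ge Cd\ln d$, then $\varepsilon_n=0$.*

**Proof:** In Theorem 3.1 take the largest odd $m$ with $(d+1)^{2m-1}\le n$. Then $m\ge\ln n/(5\ln(d+1))$, which gives the upper bound and the last claim.

The lower bound is trivial if $\varepsilon_n>1/2$. Otherwise Theorem 5.2 bounds $D$ by a constant, depending on $K$, times $B\ln^2d\,\ln n$. For small $c_K$ this is less than $d$, so $D^2=d\ln(1/\varepsilon_n)$. □

## 6 Conclusion

The cost of parity can be lowered from $2d+1$ to order $\sqrt d$. With input weights of quasipolynomial size, however, an exact network gains a power of $d$ only by using $\exp(d^{\Omega(1)})$ hidden units. For bounded input weights we determined the trade-off among size, cost and error up to powers of $\ln d$. At fixed cost the error eventually falls faster than any power of $n$, and so much faster than Jones' estimate.

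Two cases remain open. For polynomial height, the exponents in Corollary 5.3(b) differ by a factor of two. For unrestricted real input weights, which may correspond to height $2^{\Theta(d\ln d)}$, our lower bounds add nothing to Proposition 2.1.
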